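# The Price of Smaller Progress Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Small Progress Measures algorithm caps the counter for each odd priority at the number of vertices with that priority. Gazda and Willemse used these caps to interpret the least measure and to derive strategies for both players in one pass. We show that lowering every cap by one makes it NP-complete to decide whether a vertex has a measure below ⊤. For $n$ vertices, $h$ odd priorities and caps lowered by at most $s$ and at most halved, we decide this in time $s^h h^{O(h)}n^{O(1)}$. Under the Strong Exponential Time Hypothesis (SETH), $s^h$ cannot be improved to $s^{(1-\varepsilon)h}$. Our construction also applies to the unmodified succinct codomain $S$ of Jurdziński and Lazić. Its least measure cannot be computed in time $n^{o(\log n)}$ under the Exponential Time Hypothesis (ETH), nor in time $|S|^{1-\varepsilon}n^{O(1)}$ under SETH, even when every cycle is even. Finally, with round-robin lifting, the strategy of Gazda and Willemse is PSPACE-complete to predict.

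## 1 Introduction

In a parity game, two players, *even* and *odd*, move a token through a directed graph whose vertices carry priorities. Player even wins if the least priority that recurs forever is even. These games underlie model checking for the modal μ-calculus and controller synthesis. They can be solved in quasi-polynomial time [2], and recent preprints report polynomial-time algorithms; see [3] and the references therein.

Jurdziński's *small progress measures* (SPM) algorithm [9] computes more than the winner. It labels each vertex with a tuple of counters, one for each odd priority, and lifts the labels until they form the least progress measure. Each counter is capped at the number of vertices with its priority.

Gazda and Willemse [7] showed that the least measure of a vertex is the optimal value of a play from it. The value of a play won by even records how often each odd priority occurs before any smaller priority does. They also showed that the first vertex to reach ⊤ reveals part of a winning strategy for odd. This gives strategies for both players in time $O(dm\,(n/\lfloor d/2\rfloor)^{\lfloor d/2\rfloor})$, for $n$ vertices, $m$ edges and $d$ priorities. Both insights rest on the size of the caps: a play that exceeds one must repeat a vertex and close an odd cycle.

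The established way to improve on SPM is to shrink its codomain. Schewe [15] bounds the sum of the counters, and Jurdziński and Lazić [10] use a succinct codomain of quasi-polynomial size. Codomains that work for all games are universal trees and cannot have polynomial size [4, 6]. That bound concerns size only, and leaves open whether the least measure can be found without traversing the codomain. Koh and Loho [12] find the least succinct measure in polynomial time when only player even has choices. They build a strategy iteration on this and ask for a pivot rule that makes it polynomial.

In this paper we study the complexity of the least measure itself. Our *first* contribution is to show that the caps of SPM lie exactly on a threshold. With full caps, a vertex has measure ⊤ precisely when odd has a winning strategy. With every cap lowered by one, having a measure below ⊤ is NP-complete. Unless NP = coNP, the value ⊤ then has no efficiently checkable witness at all.

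We also quantify the loss (Section 5). With $h$ odd priorities and caps lowered by at most $s$ and at most halved, the problem can be solved in time $s^h h^{O(h)}n^{O(1)}$. For fixed $h$ and $s$ a fixed power of the caps, SETH rules out time $O((ms^h)^{1-\varepsilon})$. In particular, once the caps are lowered by a constant fraction, plain lifting is essentially optimal on sparse games under SETH.

Our *second* contribution concerns the succinct codomain $S$ with its usual parameters (Section 6). Its least measure cannot be computed in time $n^{o(\log n)}$ under ETH, nor in time $|S|^{1-\varepsilon}n^{O(1)}$ under SETH. This holds for all algorithms. Under ETH it answers the question of Koh and Loho negatively for the succinct tree.

Our *third* contribution returns to the algorithm of [7], run with round-robin lifting (Section 7). Predicting its strategy for odd is PSPACE-complete. Under SETH, for fixed $h$, no algorithm computes that strategy in time $O((mn^h)^{1-\varepsilon})$, which matches the bound of [7].

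These lower bounds concern the objects that the algorithms compute; our hard games are easy to solve. The closest precedent we know is the result of Weinert and Zimmermann [16] that playing optimally in parity games with costs is PSPACE-complete. They bound response times, whereas our hardness comes from carries between counters. Rounding is similarly responsible for the hardness of integer systems with two variables per inequality [13]. Hardness of prediction is known for strategy improvement [5] and for value iteration on Markov decision processes [1].

## 2 Parity Games

A parity game $G=(V,E,\mathcal P,(V_\Diamond,V_\Box))$ is a finite directed graph without dead ends. Its vertices have priorities $\mathcal P(v)$ and are divided between player even ($\Diamond$) and player odd ($\Box$). The owner of the current vertex chooses the next one. A cycle is *even* if its least priority is even. If all cycles are even, then $\Diamond$ wins every play.

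Throughout, priorities lie in $\{0,\dots,2h\}$ with $h\ge1$, so $d=2h+1$. We write $O_i$ for the set of vertices of priority $2i-1$, and $n_i=|O_i|$. The set $\mathit{Pre}(U)$ consists of the $\Diamond$-vertices with a successor in $U$ and the $\Box$-vertices with all successors in $U$. We write $\lg$ for $\log_2$.

We use two standard hypotheses [8] about formulas with $N$ variables. ETH states that 3-SAT cannot be solved in time $2^{o(N)}$. SETH states that there is no $\delta>0$ such that $q$-SAT can be solved in time $O(2^{(1-\delta)N})$ for every $q$. We assume that clauses are non-empty and distinct, so for fixed $q$ there are $N^{O(1)}$ of them.

## 3 Progress Measures over an Arbitrary Codomain

We follow the tree view of [6, 10]. A *codomain* is a finite non-empty set $M$ of $h$-tuples over a linear order. It is ordered lexicographically and extended with a greatest element $\top$. We write $\alpha|_i$ for the prefix of $\alpha$ of length $i$. These prefixes are the depth-$i$ nodes of an ordered tree whose leaves are the elements of $M$.

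For $\alpha\in M$, define:

- $\mathsf{Prog}(\alpha,2i)$ is the least $\beta\in M$ with $\beta|_i\ge\alpha|_i$;
- $\mathsf{Prog}(\alpha,2i-1)$ is the least $\beta\in M$ with $\beta|_i>\alpha|_i$, or $\top$ if there is none.

Put $\mathsf{Prog}(\top,\cdot)=\top$. Priority $2i$ thus moves to the first leaf of the current depth-$i$ node, and priority $2i-1$ moves to the first leaf of the next one. The next node need not be a sibling, in which case we speak of a *carry*.

**Definition 1.** A map $\rho:V\to M\cup\{\top\}$ is a *progress measure* if $\rho(v)\ge\mathsf{Prog}(\rho(w),\mathcal P(v))$ holds for some successor $w$ of each $v\in V_\Diamond$, and for all successors $w$ of each $v\in V_\Box$.

Since $\mathsf{Prog}$ is monotone, there is a least progress measure $\bar\rho$. Lifting computes it by starting from $\min M$ everywhere and repeatedly raising a vertex to the least value that its successors' current values permit. This takes $O(m|M|)$ evaluations of $\mathsf{Prog}$.

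For *caps* $b_1,\dots,b_h$, let $B(b_1,\dots,b_h)=\prod_i\{0,\dots,b_i\}$. SPM uses $B(n_1,\dots,n_h)$.

**Proposition 1** (Jurdziński [9]). *Over any codomain, $\Diamond$ wins every vertex whose value in some progress measure is not $\top$. Over $B(n_1,\dots,n_h)$, every vertex won by $\Diamond$ has $\bar\rho(v)\ne\top$.*

## 4 Reading a measure from within the game

A cycle whose least priority is even can force a counter to be large: it resets the counter and then increments it. With the operations in the opposite order, the reset erases the increments unless they have caused a carry. Such a cycle therefore forces the counter to be small. With both kinds of cycle, a game can inspect its own measure.

For $1\le i\le h$, consider the following *tests* on a leaf $\alpha$:

- $\mathsf{Left}(i,a)$: the node $\alpha|_i$ has at least $a$ siblings to its left;
- $\mathsf{Right}(i,c)$: the node $\alpha|_i$ has at least $c$ siblings to its right.

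Let $C$ be a circuit of AND and OR gates over the tests with $0\le a\le a^*$ and $0\le c\le c^*$. The game $G_C$ has the following vertices, where $1\le i\le h$ and $p_{i,0}$ denotes $x$.

| vertex | priority | successors |
|---|---|---|
| $x$ | $2h$ | the output gate |
| each gate | $2h$ | its inputs |
| $\ell_{i,0}$ | $2i-2$ | $x$ |
| $\ell_{i,a}$ for $1\le a\le a^*$ | $2i-1$ | $\ell_{i,a-1}$ |
| $p_{i,c}$ for $1\le c\le c^*$ | $2i-1$ | $p_{i,c-1}$ |
| $r_{i,c}$ for $0\le c\le c^*$ | $2i-2$ | $p_{i,c}$ |

The inputs $\mathsf{Left}(i,a)$ and $\mathsf{Right}(i,c)$ are the vertices $\ell_{i,a}$ and $r_{i,c}$. Player $\Box$ owns the AND gates, and $\Diamond$ owns all other vertices. The game does not depend on the codomain, and $n_i=a^*+c^*$ for every $i$.

**Lemma 1.** *All cycles of $G_C$ are even. Over every codomain $M$, the value $\bar\rho(x)$ is the least leaf accepted by $C$, or $\top$ if there is none.*

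*Proof.* A simple cycle passes through $x$, some gates and the path belonging to one test. For a test at depth $i$, its least priority is $2i-2$.

Fix $\alpha\in M$ and put $f_\alpha(x)=\alpha$. The game without $x$ is acyclic. For $v\ne x$ we can therefore define $f_\alpha(v)$ inductively as the minimum (for $\Diamond$) or maximum (for $\Box$) of $\mathsf{Prog}(f_\alpha(w),\mathcal P(v))$ over the successors $w$.

The value $f_\alpha(\ell_{i,a})$ is the first leaf of the depth-$i$ node lying $a$ places after the first child of $\alpha|_{i-1}$, or $\top$ if there is no such node. Hence $f_\alpha(\ell_{i,a})\le\alpha$ exactly when $\mathsf{Left}(i,a)$ holds.

The value $f_\alpha(p_{i,c})$ lies below the depth-$i$ node $c$ places after $\alpha|_i$, and $f_\alpha(r_{i,c})$ is the first leaf of that node's parent. Both are $\top$ if the node does not exist. Hence $f_\alpha(r_{i,c})\le\alpha$ exactly when the node exists and has parent $\alpha|_{i-1}$, that is, when $\mathsf{Right}(i,c)$ holds.

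Priority $2h$ leaves values unchanged. By induction, a gate has value at most $\alpha$ exactly when it is true at $\alpha$.

If $C$ accepts $\alpha$, then $f_\alpha$ is a progress measure, so $\bar\rho(x)\le\alpha$. Conversely, suppose $\bar\rho(x)=\alpha\ne\top$. By induction $f_\alpha\le\bar\rho$. The output gate $o$ then satisfies $f_\alpha(o)\le\bar\rho(o)\le\alpha$, so $C$ accepts $\alpha$. ∎

**Example 1.** Take $h=2$, $a^*=c^*=1$ and
$$C=(\mathsf{Left}(1,1)\vee\mathsf{Left}(2,1))\wedge\mathsf{Right}(2,1).$$
Over the SPM codomain $B(2,2)$, vertex $x$ is lifted to $(0,1)$ and stays there. Over $B(1,1)$, that value causes a carry at $p_{2,1}$, which pushes $r_{2,1}$ and then $x$ to $(1,0)$. This is the least solution of $(y_1\vee y_2)\wedge\neg y_2$.

## 5 Lowering the caps

The *capped measure problem* asks, given a game, a vertex $v$ and caps $b_i\le n_i$, whether $\bar\rho(v)\ne\top$ over $B(b_1,\dots,b_h)$. For $b_i=n_i$, this is the problem of solving the game.

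### 5.1 Lower Bounds

**Theorem 1.** *The capped measure problem with $b_i=n_i-1$ for all $i$ is NP-complete, even if $n_i=2$ for all $i$ and all cycles are even.*

*Proof.* A progress measure with $\rho(v)\ne\top$ is a certificate. For hardness, take a CNF formula in $y_1,\dots,y_h$. Replace $y_i$ by $\mathsf{Left}(i,1)$ and $\neg y_i$ by $\mathsf{Right}(i,1)$. Over $B(1,\dots,1)$, these tests say $\alpha_i=1$ and $\alpha_i=0$. Apply Lemma 1 with $a^*=c^*=1$. ∎

More generally, lowering a cap by $s$ lets the game distinguish the top $s+1$ values of that counter.

**Theorem 2.** *Fix $h\ge1$, rationals $\gamma,\kappa\in(0,1]$ and $\varepsilon>0$. Under SETH, the capped measure problem cannot be solved in time $O((ms^h)^{1-\varepsilon})$ on games with*
$$b_i=b,\qquad n_i=b+s,\qquad s=\lceil\gamma b^\kappa\rceil,$$
*even if $m=O(b^{1+\varepsilon})$ and all cycles are even.*

*Proof.* We split the variables into groups, as is standard in such reductions [17]. Let $\varphi$ be a $q$-CNF formula with $N$ variables. Choose $b=2^t$ with $t$ least such that $t+h\lfloor\lg s\rfloor\ge N$. Then $bs^h=O(2^N)$ and $N=O(t)$. After padding, split the variables into a group $0$ of size $t$ and groups $1,\dots,h$ of size $\lfloor\lg s\rfloor$. Number the assignments of each group $i\ge1$ by integers $0\le c<s$.

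Take $a^*=b$ and $c^*=s$. Over $B(b,\dots,b)$, the gate
$$\mathsf{Is}(i,c)=\mathsf{Left}(i,b-c)\wedge\mathsf{Right}(i,c)$$
holds exactly when $\alpha_i=b-c$. For a clause $K$, let $\mathsf{Sat}(K)$ be the disjunction of the gates $\mathsf{Is}(i,c)$ for which assignment $c$ of group $i$ satisfies $K$. With $z$ ranging over the assignments of group $0$, put
$$C=\bigvee_z\ \bigwedge_{K\text{ not satisfied by }z}\mathsf{Sat}(K).$$
Replace an empty conjunction by the true test $\mathsf{Left}(1,0)$, and an empty disjunction by the false gate $\mathsf{Left}(1,b)\wedge\mathsf{Right}(1,1)$.

At any leaf, at most one $\mathsf{Is}(i,c)$ holds for each $i$. So $C$ accepts some leaf exactly when $\varphi$ is satisfiable, and by Lemma 1 this is equivalent to $\bar\rho(x)\ne\top$.

The game has $bN^{O(1)}$ edges and can be built in time $2^{N/(1+\kappa h)}N^{O(1)}$. The assumed algorithm would thus solve $q$-SAT in time $O(2^{(1-\delta)N})$, with $\delta>0$ independent of $q$. ∎

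For $\kappa=1$ the codomain has size $\Theta(s^h)$, so Theorem 2 matches the $O(m|M|)$ bound for lifting.

### 5.2 A Matching Algorithm

When $s$ is much smaller than the caps, lifting is far from this lower bound. We close the gap up to a function of $h$ and a polynomial whose degree does not depend on $h$.

**Theorem 3.** *Let $s\ge1$. If $\max(n_i-s,\lfloor n_i/2\rfloor)\le b_i\le n_i$ for all $i$, the capped measure problem can be solved in time $s^h h^{O(h)}n^{O(1)}$.*

The algorithm handles one counter at a time. As in [11, 14, 15], it treats small sets by a cheap method and reserves recursion for large ones. The additional difficulty is that the caps force us to count layers exactly.

**Definition 2.** Let $1\le i\le h+1$, and let $L,D\subseteq V$ be disjoint. Let $\rho$ give each $v\in D$ a tuple $(\rho(v)_i,\dots,\rho(v)_h)$ of natural numbers. An edge $(v,w)$ with $\mathcal P(v)\in\{2j-1,2j\}$ is *good* if either

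- $w\in L$, or
- $w\in D$ and $\rho(v)\ge\rho(w)$ lexicographically on positions $i,\dots,j$, strictly if $\mathcal P(v)$ is odd.

We call $\rho$ an *$i$-measure on $(L,D)$* if each $v\in D$ of priority at least $2i-2$ has some good edge when $v\in V_\Diamond$, and only good edges when $v\in V_\Box$. Vertices of smaller priority are unconstrained. The measure is *capped* if always $\rho(v)_j\le b_j$.

For $H$ disjoint from $L$, let $\mathsf{Win}_i(L,H)$ be the largest $D\subseteq H$ with an $i$-measure on $(L,D)$. Let $\mathsf{Cap}_i(L,H)$ be the largest with a capped one. Both exist, since measures can be combined by pointwise minimum. Our task is to compute $\mathsf{Cap}_1(\emptyset,V)$.

Consider the game on $H$ in which $\Diamond$ wins on reaching $L$ or an unconstrained vertex of $H$, and loses on leaving $L\cup H$. By Proposition 1, her winning region is $D=\mathsf{Win}_i(L,H)$, and it has an $i$-measure with $\rho(v)_j\le|D\cap O_j|$.

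Call a set $D$ *heavy* if $|D\cap O_j|>b_j$ for some $j$. Call it *light* if $|D\cap O_j|\le b_j/8$ for all $j$. We use three facts.

- **(F1)** $\mathsf{Cap}_i(L,H)\subseteq\mathsf{Win}_i(L,H)$. Equality holds if the latter is not heavy, or if $i=h+1$.
- **(F2)** The set $L\cup\mathsf{Cap}_i(L,H)$ can only grow when $L$ and $L\cup H$ grow. To see this, restrict a measure to the vertices outside the new $L$.
- **(F3)** A family of disjoint sets has at most $h$ heavy members and at most $16h$ members that are not light. Indeed, $n_j<2(b_j+1)$. So a heavy set contains more than half of some $O_j$, and a set that is not light contains more than a sixteenth.

Light sets can be found by a variant of the tree coding lemma of [10] that also bounds the degrees.

**Lemma 2.** *In time $2^{O(h)}n^{O(1)}$ one can compute $\mathsf{Win}_i(L,H)$, as well as a set $\mathsf{Low}_i(L,H)\subseteq\mathsf{Cap}_i(L,H)$ for which equality holds whenever $\mathsf{Cap}_i(L,H)$ is light.*

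*Proof.* Write $\epsilon$ for the empty string. Order binary strings by $0\xi<\epsilon<1\xi'$, comparing strings with the same first bit by their remainders. Let $T$ consist of the tuples $(\xi_i,\dots,\xi_h)$ of total length at most $g=h+\lceil\lg n\rceil$. Then $|T|\le2^g\binom{g+h}{h}=O(8^hn^2)$.

Let $T'\subseteq T$ consist of the tuples with $2^{|\xi_j|+1}\le b_j+2$ for all $j$. At most $b_j+1$ strings are allowed at position $j$. Replacing strings by their ranks therefore turns a measure with values in $T'$ into a capped measure.

The values of any $i$-measure form a tree with at most $n$ leaves, which we recode as follows. Suppose a node has $c$ children with $\lambda_1,\dots,\lambda_c$ leaves, and let $\lambda=\sum_a\lambda_a$. Give child $a$ the weight $w_a=(\lambda_a/\lambda+1/c)/2$. Assign $\epsilon$ to a weighted median. Code the children before it recursively with prefix $0$, and those after it with prefix $1$.

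This preserves all comparisons of prefixes. Each bit at least halves the remaining weight, so the code $\xi$ of child $a$ satisfies
$$2^{|\xi|}\le1/w_a\le\min(2\lambda/\lambda_a,\,2c).$$
By the first bound, the lengths along a branch sum to at most $h+\lg n$. The recoded measure thus has values in $T$, and lifting over $T$ computes $\mathsf{Win}_i(L,H)$.

Let $\mathsf{Low}_i(L,H)$ be the largest subset of $H$ having a measure with values in $T'$, computed by lifting over $T'$. If $\mathsf{Cap}_i(L,H)$ is light, it has an $i$-measure whose entries at position $j$ are at most $b_j/8$. At that position, either $c=1$ and the code is empty, or $b_j\ge8$ and $2^{|\xi|+1}\le4c\le b_j$. The recoded measure therefore has values in $T'$. ∎

Now fix $i\le h$ and sets $L,Y$ with $\mathsf{Win}_i(L,Y)=Y$, and write $b=b_i$. For $X\subseteq Y$, put
$$A(X)=\{v\in Y\setminus X: v\notin O_i\text{ or }v\in\mathit{Pre}(L\cup X)\},$$
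$$F(X)=X\cup\mathsf{Cap}_{i+1}(L\cup X,A(X)).$$
By (F2), $F$ is monotone. Let $X_{-1}=\emptyset$ and $X_a=F(X_{a-1})$, and call $\Delta_a=X_a\setminus X_{a-1}$ *layer* $a$. An empty layer is followed only by empty layers.

**Lemma 3.**

1. *Let $\rho$ be an $i$-measure on $(L,D)$ with $D\subseteq Y$, and let $X\subseteq Y$. Let $D'$ consist of the vertices of $D\setminus X$ with least entry at position $i$. Then $D'\subseteq A(X)$, and deleting that position gives an $(i+1)$-measure on $(L\cup X,D')$.*
2. *We have $\mathsf{Cap}_i(L,Y)\subseteq X_b$. If $X_b=Y$, then $\mathsf{Cap}_i(L,Y)=Y$.*
3. *Let $a\ge0$, and let $W\subseteq Y\setminus(X_a\cup O_i)$ be non-empty with an $(i+1)$-measure on $(L\cup X_a,W)$. Put $U=\Delta_a\cup W$ and $L'=L\cup X_{a-1}$. Then $\mathsf{Win}_{i+1}(L',U)=U$ and $\mathsf{Cap}_{i+1}(L',U)=\Delta_a$. In particular, $U$ is heavy.*

*Proof.* (1) A good edge from $D'\cap O_i$ enters $L$ or decreases position $i$, so it enters $L\cup X$. A good edge from a vertex of $D'$ of priority at least $2i$ either enters $L\cup X$ or stays in $D'$, where position $i$ is constant.

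(2) Take a capped measure on $\mathsf{Cap}_i(L,Y)$. By (1), each application of $F$ absorbs the vertices with the least remaining entry at position $i$. There are at most $b+1$ distinct entries, which gives the inclusion.

If $X_b=Y$, give each $v\in\Delta_a$ the entry $a$, followed by its value in the capped $(i+1)$-measure of that layer. This satisfies the vertices of priority at least $2i$. A vertex of $\Delta_a\cap O_i$ lies in $\mathit{Pre}(L\cup X_{a-1})$, so it is satisfied too. A vertex of priority $2i-2$ only needs to lie in $\mathit{Pre}(L\cup Y)$, which holds because $\mathsf{Win}_i(L,Y)=Y$.

(3) From $W$, player $\Diamond$ either wins or reaches $L'\cup\Delta_a$, and she wins from $\Delta_a$. This gives the first equality. Since $W$ avoids $O_i$, we have $\Delta_a\subseteq U\subseteq A(X_{a-1})$. The second equality thus follows from the definition of $\Delta_a$. By (F1), $U$ is heavy. ∎

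Part (2) justifies the following procedure, which maintains $\mathsf{Cap}_i(L,H)\subseteq Y\subseteq H$.

> **Algorithm 1.** Computing $\mathsf{Cap}_i(L,H)$.
>
> 1. Set $Y\gets\mathsf{Win}_i(L,H)$. If $i=h+1$, return $Y$.
> 2. Compute $X_b$ for $(i,L,Y)$, using Lemma 5 below.
> 3. If $X_b=Y$, return $Y$. Otherwise set $Y\gets\mathsf{Win}_i(L,X_b)$ and go to step 2.

To bound the number of rounds, we show that each unsuccessful round removes a vertex whose priority is still frequent enough to come close to its cap.

**Lemma 4.** *If $X_b\ne Y$, then $Y\setminus X_b$ meets some $O_j$ with $|Y\cap O_j|>b_j-2h$.*

*Proof.* We use downward induction on $i$.

Suppose first that $A(X_b)$ contains a vertex of $O_i$. This vertex is unconstrained in $(i+1)$-measures, so it belongs to $\Delta_{b+1}$. Hence $\Delta_1,\dots,\Delta_{b+1}$ are all non-empty. If such a layer $\Delta_{a+1}$ avoids $O_i$, then $\Delta_a\cup\Delta_{a+1}$ is heavy by Lemma 3(3). By (F3), this happens for at most $h$ even and $h$ odd values of $a$. Thus $|Y\cap O_i|\ge b+1-2h$, and we take $j=i$.

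Otherwise, $W=\mathsf{Win}_{i+1}(L\cup X_b,A(X_b))$ avoids $O_i$. It is non-empty, by Lemma 3(1) applied to an $i$-measure on $(L,Y)$. Lemma 3(3) with $a=b$ gives
$$\mathsf{Cap}_{i+1}(L',U)=\Delta_b\ne U=\mathsf{Win}_{i+1}(L',U),$$
so $i<h$ by (F1). Let $\tilde X$ be the set $X_{b_{i+1}}$ for $(i+1,L',U)$. By Lemma 3(2), $\Delta_b\subseteq\tilde X\ne U$. By induction, $U\setminus\tilde X$ meets some $O_j$ with $|U\cap O_j|>b_j-2h$. This suffices, since $U\setminus\tilde X\subseteq W\subseteq Y\setminus X_b$ and $U\subseteq Y$. ∎

Computing the layers one by one would take $b+1$ recursive calls. We instead predict them with $\mathsf{Low}$ and use binary search to find how far the prediction is safe.

**Lemma 5.** *The set $X_b$ can be computed with $O(h\log n)$ evaluations of $F$ and $2^{O(h)}n^{O(1)}$ further time.*

*Proof.* Define $F^-$ like $F$, with $\mathsf{Low}_{i+1}$ in place of $\mathsf{Cap}_{i+1}$. A *phase* starts from a known set $X_a$ with $a<b$; initially $a=-1$. It computes the increasing sequence given by $X'_a=X_a$ and $X'_{t+1}=F^-(X'_t)$ for $a\le t<b$.

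Call such a $t$ *safe* if $F(X'_t)\setminus X_a$ is light. Since $F$ is monotone, the safe indices form an initial segment. Binary search finds this segment with $O(\log n)$ evaluations of $F$. For safe $t$, Lemma 2 gives $F^-(X'_t)=F(X'_t)$.

If all indices are safe, then $X'_b=X_b$ and we are done. Otherwise the first unsafe index $t$ satisfies $X'_t=X_t$. We compute $X_{t+1}=F(X'_t)$ and start the next phase there, unless $t+1=b$. The sets $X_{t+1}\setminus X_a$ obtained in different phases are disjoint and not light. By (F3), there are at most $16h+1$ phases. ∎

*Proof of Theorem 3.* Initially $|Y\cap O_j|\le b_j+s$, so each $j$ can serve in Lemma 4 at most $s+2h$ times. Algorithm 1 therefore runs for at most $h(s+2h)+1$ rounds. By Lemma 5, it makes $O(sh^3\log n)$ recursive calls, and the recursion has depth $h$. The total time is $O(sh^3\log n)^h\cdot2^{O(h)}n^{O(1)}$. The claim follows from $(\ln n)^h\le h!\,n$. ∎

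By Theorem 2 with $\kappa=1$ and $h$ large, the factor $s^h$ cannot be replaced by $s^{(1-\varepsilon)h}$ under SETH.

## 6 Succinct progress measures

A codomain with lowered caps may fail to solve the game. The succinct codomain always solves it, but it saves space by making most of its subtrees too small for the game. We steer the measure into one of those subtrees.

Let $S_{g,h}$ be the set of $h$-tuples of binary strings of total length at most $g$, with strings ordered as in Lemma 2. Koh and Loho [12] use this codomain with $g=\lfloor\lg n\rfloor$. Jurdziński and Lazić [10] take $g=\lceil\lg\sum_i n_i\rceil$ and also allow shorter tuples. This amounts to giving each inner node an extra leftmost child with a single leaf below it. Our proof covers both versions, and we write $S$ for either.

Both papers use the max-parity convention, obtained by replacing priority $p$ with $2h-p$. Where priority $0$ is disallowed, a shift by two appends a position that does not influence the others.

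**Theorem 4.** *Even on games in which all cycles are even, the least progress measure over $S$ cannot be computed*

1. *in time $n^{o(\log n)}$, unless ETH fails;*
2. *in time $|S|^{1-\varepsilon}n^{O(1)}$ for any $\varepsilon>0$, unless SETH fails.*

*Proof.* Let $\varphi$ be a $q$-CNF formula with $N$ variables, and choose $k,u$ with $ku\ge N$. After padding, split the variables into $k$ groups of size $u$. Put $h=k2^u+1$, and divide positions $2,\dots,h$ into $k$ consecutive blocks of length $2^u$. Identify the positions of block $j$ with the assignments of group $j$. A leaf will choose an assignment by spending one bit at the corresponding position.

Consider a node with $r\le k$ unused bits and its child labelled $\xi$. The numbers $a$ and $c$ of left and right siblings of this child depend only on $r$ and $\xi$, and are less than $2^{k+1}$. Put
$$\mathsf{Is}(i,r,\xi)=\mathsf{Left}(i,a)\wedge\mathsf{Right}(i,c).$$
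Provided that $\alpha|_{i-1}$ has exactly $r$ unused bits, this gate holds exactly when $\alpha_i=\xi$.

For a position $t$ in block $j$, let $r=k-j+1$ and define
$$\mathsf{Pick}(j,t)=\bigwedge_{i<t}\mathsf{Is}(i,r,\epsilon)\ \wedge\ \mathsf{Is}(t,r,0)\ \wedge\ \bigwedge_{i>t}\mathsf{Is}(i,r-1,\epsilon),$$
where $i$ ranges over block $j$.

Position $1$ serves to discard all but $k$ bits. For $g\ge k$, the strings smaller than $0^{g-k}$ are those with prefix $0^{g-k+1}$. The child $0^{g-k}$ of the root therefore has $a_0=2^k-1$ left siblings, or $a_0=2^k$ in the version of [10]. In both cases $a_0$ is independent of $g$.

Let $C$ be the conjunction of:

- the test $\mathsf{Left}(1,a_0)$;
- for each block $j$, the disjunction of all $\mathsf{Pick}(j,t)$;
- for each clause, the disjunction of those $\mathsf{Pick}(j,t)$ for which assignment $t$ of group $j$ satisfies the clause.

Build $G_C$ with $a^*=c^*=2^{k+1}$. It has $n=O(2^kh)+N^{O(1)}$ vertices and can be built in time $n^{O(1)}$. Both choices of $g$ satisfy $k\le g\le\lceil\lg n\rceil$.

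No leaf with $\alpha_1<0^{g-k}$ is accepted. Suppose that $\alpha_1=0^{g-k}$, so that $k$ bits remain. If $k-j+1$ bits remain at the start of block $j$, induction along the block shows that $\mathsf{Pick}(j,t)$ holds exactly when the block has $0$ at position $t$ and $\epsilon$ elsewhere. In that case $t$ is unique and $k-j$ bits remain.

By induction on $j$, the accepted leaves with $\alpha_1=0^{g-k}$ correspond exactly to the satisfying assignments. By Lemma 1, $\varphi$ is satisfiable if and only if $\bar\rho(x)$ has first component $0^{g-k}$.

For (1), take $k=u=\lceil\sqrt N\rceil$. Then $\lg n=\Theta(\sqrt N)$, so $n^{o(\log n)}=2^{o(N)}$.

For (2), take $k=\lceil N^{2/3}\rceil$ and $u=\lceil N^{1/3}\rceil$. Then $n=2^{o(N)}$, $g=(1+o(1))k$ and $\lg h=(1+o(1))u$. Hence
$$|S|\le2^g(h+1)^{g+1}=2^{(1+o(1))N}.$$
The assumed algorithm would solve $q$-SAT in time $2^{(1-\varepsilon+o(1))N}$ for every $q$. ∎

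Lifting takes time $|S|\,n^{O(1)}$, so the exponent in (2) is tight. The strategy iteration of Koh and Loho returns the least measure under every pivot rule [12, Theorem 3.1]. Over $S$, each of its iterations takes time $O(mn^2\log n\log d)$. This gives the following.

**Corollary 1.** *Under ETH, no polynomial-time pivot rule makes that strategy iteration over $S$ terminate within $n^{o(\log n)}$ iterations on all games.*

## 7 The strategy derived for player □

We return to the full caps $M=B(n_1,\dots,n_h)$. The algorithm of Gazda and Willemse [7, Algorithm 2] lifts until a first vertex $v$ reaches $\top$. It then sets $\sigma(v)$ to a successor whose current measure is maximal, compared up to the priority of $v$, and never revises this choice.

The algorithm leaves the lifting order open. We consider *round-robin* lifting, which repeatedly sweeps through the vertices in their input order. The choice of $\sigma(v)$ is then a snapshot of a process that can last for almost $|M|$ sweeps.

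**Theorem 5.** *With round-robin lifting, deciding whether the algorithm of [7] sets $\sigma(v)$ to a given successor is PSPACE-complete. For fixed $h\ge1$ and $\varepsilon>0$, it cannot be decided in time $O((mn^h)^{1-\varepsilon})$ unless SETH fails.*

*Proof.* The algorithm runs in polynomial space [7], which gives membership.

For hardness, take a Boolean circuit that maps states to states, and an initial state. Make the circuit monotone by the standard dual-rail encoding, which has a wire for each bit and a wire for its negation. Let $z_j(t)\in\{0,1\}$ be the value of wire $j$ after $t$ iterations. Wires $1$ and $2$ carry a distinguished flag and its negation.

Build a game with the following vertices, in this order:

- a sink of priority $2h$ with a self-loop;
- padding vertices leading to the sink, at least one of each odd priority, including a vertex $e$ of priority $2h-1$;
- for each wire $j$, a $\Box$-vertex $y_j$ of priority $2h-1$, leading to output gate $j$, and also to $e$ if $z_j(0)=1$;
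- a $\Box$-vertex $v$ of priority $2h-1$, leading to $y_1$ and $y_2$;
- the gates in topological order, each of priority $2h$ and leading to its inputs, where input wire $j$ is $y_j$.

This time $\Diamond$ owns the AND gates and $\Box$ owns the OR gates.

Identify $M$ with $\{0,\dots,|M|-1\}$. Priority $2h$ then copies a value, and priority $2h-1$ adds one. The padding vertices stabilise below $\top$ in the first sweep, with $\rho(e)=1$. By induction, until $\top$ appears, sweep $t\ge1$ produces
$$\rho(y_j)=t+z_j(t-1),\qquad\rho(v)=t+2,$$
and gives each gate the value $t$ plus its truth value on input $z(t-1)$.

Hence $v$ is the first vertex to reach $\top$, and it does so in sweep $|M|-2$. At that moment $\rho(y_1)$ and $\rho(y_2)$ differ. So $\sigma(v)=y_1$ exactly when the flag is set after $|M|-3$ iterations.

For PSPACE-hardness, let the circuit perform one step of a polynomial-space machine and set the flag permanently on acceptance. Since $|M|\ge2^h$, a polynomially large $h$ provides enough iterations.

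For fixed $h$, take a $q$-CNF formula with $N$ variables and put $k=\lceil N/(h+1)\rceil$. The state consists of the flag and a counter of $hk$ bits, both initially zero. Each iteration reads the counter as a partial assignment, tries its at most $2^k$ completions, sets the flag permanently if one satisfies the formula, and increments the counter.

With $2^k+2$ padding vertices of each odd priority, we have $|M|-3\ge2^{hk}$. Moreover $n,m\le2^kN^{O(1)}$, so $mn^h\le2^NN^{O(1)}$. A running time of $O((mn^h)^{1-\varepsilon})$ would therefore contradict SETH. ∎

Both moves from $v$ are winning in these games. The theorem limits how fast this particular strategy can be computed, and says nothing against finding another one quickly.

## 8 Conclusions and Future Work

We have studied how far the codomain and the running time of SPM can be reduced while still computing a least measure, or the same strategy. There are three conclusions:

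1. Lowering every cap by one makes the capped measure problem NP-complete. Lowering the caps by $s$, down to half their size, costs a factor $s^h$, whose exponent is optimal under SETH.
2. Under SETH, lifting computes the least succinct progress measure in essentially optimal time, however fast the game itself can be solved.
3. Under SETH and for fixed $h$, the bound of Gazda and Willemse is essentially optimal for the strategy that their algorithm derives with round-robin lifting.

Lemma 1 holds for every codomain, but Theorem 4 uses the degrees of the succinct tree. We do not know whether some other family of universal trees of quasi-polynomial size has least measures computable in polynomial time. It also remains open whether the factor $s^h$ in Theorem 3 can be refined to $\prod_i(n_i-b_i+1)$.
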